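# Empirical Likelihood-Based Constrained Regression under False Restrictions, with an Application to State Price Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained local quadratic (CLQ) estimator of Ma (2011) uses one set of empirical likelihood weights for a regression function and its first two derivatives, so a true restriction on one curve can improve the others. We ask what a false restriction does to them. We work at an interior point, with errors that are independent of the regressor, have finite variance, and are unbounded in both directions. Uniformly on bounded sets, the log empirical likelihood ratio is shown to be equivalent to a Huber loss whose linear part is the gauge of the convex hull of the estimating functions. For balanced regularly varying tails, this gives the limit law of the estimator under false bounds. As the tails become heavier, the limit changes from a least squares projection to a projection in the gauge of a random polytope. With the Epanechnikov kernel, symmetric errors and a false bound on the level alone, the rescaled estimator has a probability limit if and only if the error tail is rapidly varying. With the same kernel, normal errors and the no-arbitrage bounds for call prices, any fixed violation of the lower price bound sets the estimated state price density to exactly zero with probability tending to one.

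**Key Words:** Constrained Nonparametric Regression, Empirical Likelihood, Misspecification, Extreme Values, State Price Density.

**JEL Classification Numbers:** C13, C14, C58.

## 1 Introduction

Shape restrictions are imposed on nonparametric estimators because theory says that they hold. In practice the bounds are computed from imperfect inputs, such as dividend yields, and theory describes the data only approximately. It is therefore useful to know what a constrained estimator does when one of its restrictions is false, and whether the damage stays with the curve to which that restriction refers.

This question is especially natural for the CLQ estimator of Ma (2011). Hall and Huang (2001) and Du, Parmeter, and Racine (2013) enforce shape with weights that are common to all locations. Ma instead chooses empirical likelihood (EL) weights at each location and shares them among the estimators of $m$, $m'$ and $m''$. In Ma's simulations, enforcing a slope bound also improves the second derivative. In the empirical example, the unconstrained slope is reported to violate its bounds significantly. The asymptotic theory, however, treats constraints that do not bind in the limit. Violations as small as the sampling error lead to projections of a normal vector; see El Barmi (1996), Moon and Schorfheide (2009) and, on the choice of metric, Freyberger and Kappenberg (2026). Larger violations require a different analysis.

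The closest results concern EL under false moment conditions. Schennach (2007) shows that, with unbounded moment functions, the EL estimator cannot in general be root-$n$ consistent for a fixed pseudo-true value. Ghosh and Chaudhuri (2019) study a fixed misspecification and show that the weights degenerate and that the likelihood ratio grows at a nonstandard rate. The mechanism by which an extreme observation absorbs a false constraint is theirs. As far as we know, these papers neither identify the limit of the estimator nor cover violations between the local and the fixed scales. Both are needed here, because a fixed error in the $j$-th derivative has size $h^j$ in a window of width $h$.

In this paper we first approximate the EL criterion at all these scales at once (Theorem 1). The approximation is a multivariate version of the loss of Huber (1964), and it follows from a finite-sample inequality that is not specific to regression. We then obtain three results under the sampling assumptions of Section 3.

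First, for balanced regularly varying tails or symmetric rapidly varying tails, a false bound on the $j$-th derivative moves the estimator of the $k$-th by $O_p(h^{j-k})$, and we characterize the limit (Theorem 2). It is governed by a covariance matrix, by the set of Elfving (1952) from optimal design, or by the convex hull of a Poisson process.

Second, for the Epanechnikov kernel, symmetric errors and a false bound on the level alone, we give a necessary and sufficient condition for a pseudo-true value to exist (Theorem 3). The condition is Gnedenko's (1943) condition for the relative stability of maxima. For normal errors we also find the exact fluctuation of the rescaled slope, which decays only logarithmically.

Third, when the only bound is a false bound on the slope, the second derivative estimator converges to an explicit, generally wrong, value if enough moments exist (Theorem 4). If the tail index is below the required number of moments, it diverges.

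The remainder of the paper is organized as follows. Section 2 defines the estimator and the Huber criterion. Section 3 gives the asymptotic analysis, Section 4 applies it to option prices, and Section 5 concludes. Proofs are in the Appendix.

## 2 Empirical Likelihood-Based Constrained Local Quadratic Regression

Let $Y=m(X)+\sigma(X)\varepsilon$, and let $f$ be the density of $X$. Fix a location $x$ and write $(m_0,m_1,m_2)=(m(x),m'(x),m''(x)/2)$. Coordinates are indexed by $0,1,2$.

### 2.1 The Local Quadratic Estimator

From a sample of size $n$, label the observations with $|X_i-x|<h$ as $1,\dots,N$. A bar denotes an average over them. Put $u_i=(X_i-x)/h$ and $r(u)=(1,u,u^2)^\intercal$. We rescale the coefficients as $\theta_k=h^k\beta_k$, so that the true value is $\theta^0=(m_0,hm_1,h^2m_2)^\intercal$. The local quadratic estimator is

$$\widehat\theta=\overline{a_n(u)Y},\qquad a_n(u)=\big(\overline{rr^\intercal K}\big)^{-1}r(u)K(u).$$

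The limit of $a_n$ is $a(u)=2S^{-1}r(u)K(u)$, where $S=\int rr^\intercal K$. We write $\langle g\rangle=\frac12\int_{-1}^1g$ and $\mu_k=\int u^kK$. For the Epanechnikov kernel,

$$a(u)=(1-u^2)\Big(\tfrac{15}{16}(3-7u^2),\ \tfrac{15}{2}u,\ \tfrac{105}{16}(5u^2-1)\Big)^\intercal. \tag{1}$$

### 2.2 Empirical Likelihood under Inequality Constraints

Up to a common factor, Ma's estimating functions are

$$U_{ki}(\theta)=a_{nk}(u_i)\,(Y_i-u_i^k\theta_k),\qquad k=0,1,2.$$

They satisfy $\overline{U(\theta)}=\widehat\theta-\theta$ and vanish outside the window. The EL criterion has the usual dual and primal forms (Owen, 2001):

$$l(\theta)=\sup_\lambda\sum_{i=1}^N\log\big(1-\lambda^\intercal U_i(\theta)\big)
=\min\Big\{-\sum_{i=1}^N\log w_i:\ w>0,\ \overline w=1,\ \overline{wU(\theta)}=0\Big\}. \tag{2}$$

The supremum is over those $\lambda$ for which every logarithm is defined, and an empty minimum is $+\infty$. Given bounds $-\infty\leqslant\underline b_k<\overline b_k\leqslant\infty$, the CLQ estimator $\widetilde\beta$, with rescaled version $\widetilde\theta$, minimizes $l$ subject to $\underline b_k\leqslant\beta_k\leqslant\overline b_k$ for all $k$.

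### 2.3 A Huber Criterion

For a convex body $\mathcal C$ with the origin in its interior, let $\|z\|_{\mathcal C}=\inf\{t>0:z\in t\mathcal C\}$. The polar body is $\mathcal C^\circ=\{\lambda:\lambda^\intercal z\leqslant1\text{ for all }z\in\mathcal C\}$. For a positive definite $\Omega$, convex duality gives

$$H(v;\Omega,\mathcal C):=\max_{\lambda\in\mathcal C^\circ}\Big\{\lambda^\intercal v-\tfrac12\lambda^\intercal\Omega\lambda\Big\}
=\min_z\Big\{\tfrac12(v-z)^\intercal\Omega^{-1}(v-z)+\|z\|_{\mathcal C}\Big\}. \tag{3}$$

This function is quadratic near the origin and grows linearly far from it.

**Lemma 1** *Let $U_1,\dots,U_N\in\mathbb R^d$ have a convex hull $\mathcal C$ with the origin in its interior, and let $l=\sup_\lambda\sum_i\log(1-\lambda^\intercal U_i)$. Let $0<\epsilon<1/2$, and suppose that for all $\lambda\in\mathcal C^\circ$,*

$$\sum_i(\lambda^\intercal U_i)^2\,1\{|\lambda^\intercal U_i|>\epsilon\}\leqslant\epsilon^2\sum_i(\lambda^\intercal U_i)^2. \tag{4}$$

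*Then, with $H=H(-\overline U;\overline{UU^\intercal},\mathcal C)$,*

$$(1-2\epsilon)H\leqslant l/N\leqslant H/(1-\epsilon).$$

**Remark 1** *The second form in (3) describes two ways of moving a mean. Reweighting the bulk of the sample has a quadratic cost. Putting extra mass $t_i$ on extreme observations moves the mean by $z=\sum t_iU_i$ and costs $\sum t_i$. EL chooses the cheapest combination.*

## 3 Asymptotic Analysis under False Restrictions

We use the following assumptions.

**Assumption 1** *$K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere.*

**Assumption 2** *The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon$ is independent of $X$. Also $E\varepsilon=0$, $E\varepsilon^2=1$, and the support of $\varepsilon$ is unbounded above and below. Near $x$, the functions $f$ and $\sigma$ are positive and continuously differentiable, and $m$ is twice continuously differentiable.*

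**Assumption 3** *$h=h_0n^{-\gamma}$, with $h_0>0$ and $0<\gamma<1/5$.*

Let $\mathcal C_n(\theta)$ be the convex hull of the $U_i(\theta)$, and let $\Omega_n(\theta)=\overline{U(\theta)U(\theta)^\intercal}$.

**Theorem 1** *Under Assumptions 1–3, for every $R<\infty$,*

$$l(\theta)=(1+o_p(1))\,N\,H\big(\theta-\widehat\theta;\ \Omega_n(\theta),\ \mathcal C_n(\theta)\big)$$

*uniformly over $|\theta|\leqslant R$.*

At distances of order $N^{-1/2}$ from $\widehat\theta$, this is the familiar quadratic expansion. The next lemma allows us to add bounds one coordinate at a time.

**Lemma 2** *Under Assumptions 1–3, the following hold with probability tending to one.*

*(i) The estimator $\widetilde\beta$ exists and is unique. Its weights satisfy $\overline{|w-1|}=o_p(1)$, and*

$$\widetilde\theta_k=\overline{w\,a_{nk}Y}\Big/\,\overline{w\,a_{nk}u^k}=(1+o_p(1))\,\overline{w\,a_{nk}Y}. \tag{5}$$

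*(ii) Let $\widetilde\beta^{(k)}$ be the estimator computed without the bounds on coordinate $k$. Then $\widetilde\beta_k$ is the point of $[\underline b_k,\overline b_k]$ nearest to $\widetilde\beta^{(k)}_k$. If these two numbers are equal, then $\widetilde\beta=\widetilde\beta^{(k)}$.*

*(iii) Suppose that only coordinate $j$ is restricted and that $\widehat\beta_j$ violates the bound $b$. Let $z_i$ be $U_{ji}$ evaluated at $\beta_j=b$. Then $w_i=1/(1-\lambda z_i)$, where $\lambda$ solves $\overline{wz}=0$.*

We call the tail of $\varepsilon$ *rapidly varying* if $P(|\varepsilon|>\rho t)/P(|\varepsilon|>t)\to0$ as $t\to\infty$, for every $\rho>1$. Normal and Laplace errors are examples.

**Assumption 4** *One of the following holds.*

*(H) $P(|\varepsilon|>t)$ is regularly varying with index $-\alpha$, where $\alpha>2$, and $P(\varepsilon>t)/P(|\varepsilon|>t)\to\pi\in(0,1)$.*

*(L) $\varepsilon$ is symmetric and its tail is rapidly varying.*

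Put $N_0=2nhf(x)$. The scale of the largest error in the window is

$$M_n=\inf\{t:N_0P(\sigma(x)|\varepsilon|>t)\leqslant1\}\to\infty.$$

Under (L), let $\mathcal C$ be the Elfving set, the convex hull of $\{\pm a(u):|u|\leqslant1\}$. Under (H), let $\{(T_i,\eta_i)\}$ be a Poisson process with intensity $\frac12du\times\nu$ on $[-1,1]\times(\mathbb R\setminus\{0\})$, where $\nu(t,\infty)=\pi t^{-\alpha}$ and $\nu(-\infty,-t)=(1-\pi)t^{-\alpha}$. In this case let $\mathcal C$ be the convex hull of the points $\eta_ia(T_i)$.

In both cases let

$$\Omega=\sigma^2(x)\langle aa^\intercal\rangle+m_0^2\langle a_*a_*^\intercal\rangle,\qquad a_*=(0,a_1,a_2)^\intercal.$$

Up to a scalar, this is the matrix in Lemma 3 of Ma (2011). Define

$$G_0(v)=\tfrac12v^\intercal\Omega^{-1}v,\qquad G_c(v)=H(v;\Omega,c\,\mathcal C)\ \ (0<c<\infty),\qquad G_\infty(v)=\|v\|_{\mathcal C}.$$

Suppose now that some bound is false. Let $j$ be the smallest index with $m_j\notin[\underline b_j,\overline b_j]$, let $b$ be the violated bound, and put $\delta=b-m_j$. Let $\mathcal B\subset\mathbb R^3$ be the closed box whose $k$-th side has the endpoints

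$$\lim_{h\to0}h^{k-j}(\underline b_k-m_k)\quad\text{and}\quad\lim_{h\to0}h^{k-j}(\overline b_k-m_k).$$

Thus strictly satisfied bounds of lower order disappear, and finite bounds of higher order move to zero.

**Theorem 2** *Under Assumptions 1–4, $\widetilde\beta_k-m_k=O_p(h^{j-k})$ for $k=0,1,2$. Suppose also that $h^jM_n\to c\in[0,\infty]$, and let $\mathcal V$ be the set of minimizers of $G_c$ over $\mathcal B$.*

*(i) Under (H), $\mathcal V$ is almost surely a single point $v^*$, and $h^{-j}(\widetilde\theta-\theta^0)\xrightarrow{d}v^*$.*

*(ii) Under (L), the distance from $h^{-j}(\widetilde\theta-\theta^0)$ to $\mathcal V$ tends to zero in probability.*

*(iii) If $c<\infty$, then $l(\widetilde\theta)/(Nh^{2j})\xrightarrow{d}\min_{\mathcal B}G_c$. If $c=\infty$, then $M_nl(\widetilde\theta)/(Nh^j)\xrightarrow{d}\min_{\mathcal B}G_\infty$.*

**Remark 2** *A false level bound always has $c=\infty$. For $j=1,2$, put*

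$$\alpha_j=\frac{1-\gamma}{j\gamma}.$$

*Under (H), $c=\infty$ if $\alpha<\alpha_j$, and $c=0$ if $\alpha>\alpha_j$. For $h\asymp n^{-1/6}$ the thresholds are $\alpha_1=5$ and $\alpha_2=5/2$. Part (iii) describes the EL statistic for testing the restrictions. When $c=\infty$, it grows more slowly than the rate $Nh^{2j}$ of a Wald statistic.*

When only one side of the box matters, the limit is explicit.

**Corollary 1** *In Theorem 2, assume (H) and suppose that $\mathcal B$ restricts only coordinate $j$. Put $s=\operatorname{sgn}\delta$ and $g=\pi(sa_j)_+^\alpha+(1-\pi)(sa_j)_-^\alpha$. Let $T$ and $\Gamma$ be independent, where $T$ has density proportional to $g$ on $[-1,1]$ and $P(\Gamma\leqslant t)=\exp(-\langle g\rangle t^{-\alpha})$. Then, jointly in $k$,*

$$h^{k-j}(\widetilde\beta_k-m_k)\xrightarrow{d}\delta\left[\xi\,\frac{\Omega_{kj}}{\Omega_{jj}}+(1-\xi)\,\frac{a_k(T)}{a_j(T)}\right],\qquad \xi=\min\Big(1,\frac{\Omega_{jj}}{c|\delta|\Gamma}\Big),$$

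*where $\xi=1$ if $c=0$, and $\xi=0$ if $c=\infty$.*

The first term is the least squares adjustment. The second is the effect of a single outlier at the random position $x+hT$. The next theorem shows exactly when this randomness disappears.

**Theorem 3** *Let Assumptions 2 and 3 hold, with the Epanechnikov kernel and symmetric errors. Suppose that only the level is restricted and that its bound is false.*

*(i) The rescaled estimator $\widetilde\theta$ converges in probability to a constant if and only if the tail of $\varepsilon$ is rapidly varying. In that case*

$$(\widetilde\beta_0,\ h\widetilde\beta_1,\ h^2\widetilde\beta_2)\xrightarrow{p}\big(b,\ 0,\ -\tfrac73\delta\big).$$

*(ii) If $\varepsilon$ is normal, then*

$$h\sqrt{2\log(nh)}\ \widetilde\beta_1\xrightarrow{d}N\big(0,\tfrac{16}{15}\delta^2\big).$$

**Remark 3** *With normal errors, both derivative estimators therefore diverge. The limits involve neither $\sigma(x)$ nor the true derivatives.*

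Finally, consider a false slope bound. Since $\Omega_{12}=0$, the least squares term in Corollary 1 leaves $\theta_2$ unchanged at order $h$. But $\beta_2=\theta_2/h^2$, so the next order matters. Let $g_k(x)=E(Y^k|X=x)$.

**Theorem 4** *Let Assumptions 1–3 hold, and let $E|\varepsilon|^{\alpha_1}<\infty$. Suppose that only the slope is restricted and that its bound is false. Then $\widetilde\beta_0\xrightarrow{p}m_0$ and $\widetilde\beta_2\xrightarrow{p}m_2+B(\delta)$, where*

$$B(\delta)=\delta\left[\kappa_1\frac{g_2'(x)-b\,m_0}{g_2(x)}-\frac{f'(x)}{f(x)}\right]+\delta^2\kappa_2\frac{g_3(x)}{g_2(x)^2},\qquad
\kappa_1=\frac{\langle ua_1a_2\rangle}{\langle a_1^2\rangle},\quad \kappa_2=\frac{\langle a_1^2a_2\rangle}{\langle a_1^2\rangle^2}.$$

*For the Epanechnikov kernel, $\kappa_1=7/12$ and $\kappa_2=49/132$.*

**Remark 4** *The exponent $\alpha_1$ cannot be lowered. Under (H) with $\alpha<\alpha_1$, Corollary 1 gives $h\widetilde\beta_2\xrightarrow{d}\delta a_2(T)/a_1(T)$, which is almost surely nonzero. Since $\alpha_1>4$, a tail index of at most four leads to divergence for every bandwidth allowed by Assumption 3.*

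## 4 Application: State Price Density Estimation under False No-Arbitrage Bounds

Let $m(x)$ be the mean quoted price of a call with strike $x$. Let $D$ be the discount factor and $F$ the forward price used by the econometrician. The bounds imposed in Ma (2011) are

$$D(F-x)_+\leqslant\beta_0\leqslant DF,\qquad -D\leqslant\beta_1\leqslant0,\qquad \beta_2\geqslant0. \tag{6}$$

The estimated state price density is $2\widetilde\beta_2/D$. We impose all of (6) at once, with $x>0$.

**Corollary 2** *Let Assumptions 2 and 3 hold, with the Epanechnikov kernel and the bounds (6).*

*(i) Suppose that the price lies strictly inside its bounds and that a slope bound is false. If $E|\varepsilon|^{\alpha_1}<\infty$, then $\widetilde\beta_2\xrightarrow{p}(m_2+B(\delta))_+$. If instead (H) holds with $\pi=1/2$ and $\alpha<\alpha_1$, then*

$$P(\widetilde\beta_2=0)\to\tfrac12,\qquad h\widetilde\beta_2\xrightarrow{d}\left(\frac{7\delta(5T^2-1)}{8T}\right)_+,$$

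*where $T$ has density proportional to $|u(1-u^2)|^\alpha$ on $[-1,1]$.*

*(ii) Suppose that the lower price bound is false. Under (L), $P(\widetilde\beta_2=0)\to1$. Under (H),*

$$P(\widetilde\beta_1=0)\to\tfrac12,\qquad P(\widetilde\beta_1=-D)\to\tfrac12.$$

An overstated forward price can make the lower price bound false for options deep in the money. With normal errors, part (ii) says that the estimated density then vanishes at such a strike, however small the fixed violation is. With heavy tails, the estimated exercise probability $-\widetilde\beta_1/D$ is zero or one, with equal limiting probabilities. These estimates satisfy every constraint, so checking the constraints will not reveal the failure.

Truncating each coordinate of $\widehat\beta$ to its own interval has no such spillover, because a coordinate with true bounds remains consistent. The shared weights are responsible both for the gains that Ma reports and for the losses found here.

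## 5 Conclusions

For finite-variance errors unbounded in both directions, the EL criterion behaves like a Huber loss built on the convex hull of the data. Under the tail conditions considered, a false restriction leaves the CLQ estimators of lower-order derivatives consistent, but it can make those of higher-order derivatives converge to wrong values, diverge, or stick to their bounds.

Our results are asymptotic and pointwise. They do not cover boundary points or bounded errors, such as the uniform noise in Ma's simulations. Under (L), when the minimizer in Theorem 2 is not unique, we have not determined how the estimator chooses among the minimizers.

## References

Davis, R., Mulrow, E., Resnick, S., 1987. The convex hull of a random sample in $\mathbb R^2$. Stochastic Models 3, 1–27.

Du, P., Parmeter, C.F., Racine, J.S., 2013. Nonparametric kernel regression with multiple predictors and multiple shape constraints. Statistica Sinica 23, 1347–1371.

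El Barmi, H., 1996. Empirical likelihood ratio test for or against a set of inequality constraints. Journal of Statistical Planning and Inference 55, 191–204.

Elfving, G., 1952. Optimum allocation in linear regression theory. Annals of Mathematical Statistics 23, 255–262.

Freyberger, J., Kappenberg, J., 2026. Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

Ghosh, S., Chaudhuri, S., 2019. Maximum likelihood under constraints: Degeneracies and random critical points. arXiv:1910.01396.

Gnedenko, B., 1943. Sur la distribution limite du terme maximum d'une série aléatoire. Annals of Mathematics 44, 423–453.

Hall, P., Huang, L.-S., 2001. Nonparametric kernel regression subject to monotonicity constraints. Annals of Statistics 29, 624–647.

Huber, P.J., 1964. Robust estimation of a location parameter. Annals of Mathematical Statistics 35, 73–101.

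Ma, G., 2011. Empirical likelihood-based constrained nonparametric regression with an application to option price and state price density estimation. Working paper, Texas A&M University.

Moon, H.R., Schorfheide, F., 2009. Estimation with overidentifying inequality moment conditions. Journal of Econometrics 153, 136–154.

Owen, A.B., 2001. Empirical Likelihood. Chapman and Hall, New York.

Resnick, S.I., 1987. Extreme Values, Regular Variation, and Point Processes. Springer, New York.

Schennach, S.M., 2007. Point estimation with exponentially tilted empirical likelihood. Annals of Statistics 35, 634–672.

## Appendix A: Proofs

Throughout, $C$ denotes a generic constant, $\sigma=\sigma(x)$ and $\varphi=f'(x)/f(x)$. Given $N$, the pairs $(u_i,\varepsilon_i)$ are i.i.d., and $u_i$ has density $\frac12(1+h\varphi u)+o(h)$. We have $N/N_0\xrightarrow{p}1$ and $N^{-1/2}=o_p(h^2)$. Variance bounds and a Taylor expansion of $m$ therefore give

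$$\sup_u|a_n(u)-a(u)|=O_p(h),\qquad \widehat\theta=\theta^0+o_p(h^2). \tag{7}$$

Moreover, uniformly in $i$ and in bounded $\theta$,

$$U_i(\theta)=\sigma(X_i)\varepsilon_i\,a_n(u_i)+O_p(1). \tag{8}$$

### Proof of Lemma 1

Let $v=-\overline U$, $Q(\lambda)=\overline{(\lambda^\intercal U)^2}$, and

$$\psi(y)=-\log(1-y)-y=\int_0^y\frac{t\,dt}{1-t}\geqslant0.$$

Then $l/N=\sup_\lambda\{\lambda^\intercal v-\overline{\psi(\lambda^\intercal U)}\}$, and every admissible $\lambda$ lies in $\mathcal C^\circ$. The integral shows that

$$\frac{y^2}{2(1+\epsilon)}\leqslant\psi(y)\leqslant\frac{y^2}{2(1-\epsilon)}\quad(|y|\leqslant\epsilon),\qquad \psi(y)\leqslant\frac{y^2}{2\epsilon}\quad(y\leqslant1-\epsilon).$$

For admissible $\lambda$, condition (4) gives $\overline{\psi(\lambda^\intercal U)}\geqslant\frac12(1-\epsilon)Q(\lambda)$. Put $\lambda'=(1-\epsilon)\lambda\in\mathcal C^\circ$. The objective is then at most $\{\lambda'^\intercal v-\frac12Q(\lambda')\}/(1-\epsilon)$, which proves the upper bound.

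For the lower bound, take $\lambda\in\mathcal C^\circ$ and put $\lambda'=(1-2\epsilon)\lambda$. Applying (4) to $\lambda'$ gives

$$\overline{\psi(\lambda'^\intercal U)}\leqslant\tfrac12\Big(\frac1{1-\epsilon}+\epsilon\Big)Q(\lambda')\leqslant\tfrac12(1-2\epsilon)Q(\lambda).$$

Hence $l/N\geqslant(1-2\epsilon)\{\lambda^\intercal v-\frac12Q(\lambda)\}$. Maximize over $\lambda$. ■

### Proof of Theorem 1

The vectors $a(-\frac12)$, $a(0)$ and $a(\frac12)$ are linearly independent. There are therefore intervals around these three points, and a constant $c_0>0$, with the following property. For every unit vector $\lambda$, the function $\lambda^\intercal a$ has constant sign and modulus at least $c_0$ on one of the intervals.

For any $A$, with probability tending to one, each interval contains an observation with $\varepsilon_i>A$ and another with $\varepsilon_i<-A$. By (7) and (8), $\mathcal C_n(\theta)$ contains a ball about the origin whose radius tends to infinity in probability, uniformly over $|\theta|\leqslant R$. Equivalently,

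$$\rho_n:=\sup\{|\lambda|:\lambda\in\mathcal C_n(\theta)^\circ,\ |\theta|\leqslant R\}\xrightarrow{p}0.$$

The entries of $\Omega_n(\theta)$ are polynomials in $\theta$. By the law of large numbers, uniformly over $|\theta|\leqslant R$,

$$\Omega_n(\theta)\xrightarrow{p}\sigma^2\langle aa^\intercal\rangle+\langle q_\theta q_\theta^\intercal\rangle,\qquad q_{\theta,k}(u)=a_k(u)(m_0-u^k\theta_k). \tag{9}$$

The smallest eigenvalue is thus bounded away from zero, so the right side of (4) is at least a positive constant times $N|\lambda|^2$. The left side is at most

$$N|\lambda|^2\ \overline{|U|^2\,1\{|U|>\epsilon/\rho_n\}}.$$

This is $o_p(1)N|\lambda|^2$ uniformly, by (8) and $E\varepsilon^2<\infty$. Hence (4) holds for all $|\theta|\leqslant R$ with probability tending to one. Apply Lemma 1 and let $\epsilon\downarrow0$. ■

### Proof of Lemma 2

Fix a point satisfying the bounds, with rescaled version $\theta^*$. By (3) and Theorem 1,

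$$l(\theta^*)\leqslant(1+o_p(1))N\rho_n|\theta^*-\widehat\theta|=o_p(N).$$

Let $\mathcal W$ be the compact convex set of weights with $\overline w=1$ and $-\sum\log w_i\leqslant l(\theta^*)$. Only these weights matter, and this remains true if some bounds are deleted.

By Pinsker's inequality, $\overline{|w-1|}=o_p(1)$ uniformly on $\mathcal W$. Hence $\overline{w\,a_{nk}u^k}=1+o_p(1)$. The estimating equations thus have a unique solution $\theta(w)$, given by the ratio in (5). Since the denominators are positive, each bound on $\theta_k(w)$ is a linear inequality in $w$. The CLQ problem is therefore the minimization of a strictly convex function over $\mathcal W$ subject to linear inequalities. This proves (i).

If $\widetilde\beta^{(k)}$ satisfies the bounds on coordinate $k$, it solves the full problem. Suppose instead that $\widetilde\beta^{(k)}_k>\overline b_k$, but that $\widetilde\beta_k<\overline b_k$. Deleting an inactive inequality does not change the solution of a convex program. After the upper bound is deleted, however, the solution is $\widetilde\beta^{(k)}$. This is a contradiction. The lower bound is handled in the same way, which proves (ii).

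In (iii), part (ii) gives $\widetilde\beta_j=b$. The weights then minimize $-\sum\log w_i$ subject only to $\overline w=1$ and $\overline{wz}=0$. The Lagrange conditions give the stated form. ■

### Proof of Theorem 2

*Step 1: the convex hull.* We show that $\mathcal C_n(\theta)/M_n\xrightarrow{d}\mathcal C$ in the Hausdorff metric, uniformly in bounded $\theta$. Limits of this kind for sample hulls are classical; see Davis, Mulrow, and Resnick (1987). We have $\max_i|\varepsilon_i|=O_p(M_n)$. By (7) and (8), it is enough to consider the hull of the points $\sigma\varepsilon_ia(u_i)/M_n$.

Under (L), fix $\epsilon\in(0,1)$. Rapid variation gives

$$N_0P(\sigma|\varepsilon|>(1+\epsilon)M_n)\to0,\qquad N_0P(\sigma|\varepsilon|>(1-\epsilon)M_n)\to\infty.$$

With probability tending to one, no scaled error exceeds $1+\epsilon$ in modulus, while any given interval of locations contains scaled errors of both signs with modulus above $1-\epsilon$. The claim follows.

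Under (H), we use the Poisson limit theorem for i.i.d. arrays: if the mean measures converge vaguely to a Radon measure, then the point processes converge to the Poisson process with that intensity (Resnick, 1987, Proposition 3.21). It shows that $\{(u_i,\sigma\varepsilon_i/M_n)\}$ converges to $\{(T_i,\eta_i)\}$. Points with $|\eta_i|\leqslant\tau$ lie within $\tau\max|a|$ of the origin, so the hulls converge too.

In both cases the three intervals in the proof of Theorem 1 show that the origin is interior to $\mathcal C$, almost surely. Under (H), $\mathcal C$ is consequently the hull of finitely many of the points.

*Step 2: tightness.* Let $y=\theta-\widehat\theta\neq0$ be arbitrary, and put $R_n=1+\max_i|U_i(\widehat\theta)|=O_p(M_n)$. With probability tending to one, for all $y$,

$$|U_i(\theta)|\leqslant R_n+C|y|,\qquad \overline{|U(\theta)|^2}\leqslant C(1+|y|^2).$$

Take $\lambda=ty/|y|$ with $t=c_1\min(|y|,1/R_n,1/|y|)$, where $c_1>0$ is a small constant. Then $|\lambda^\intercal U_i|\leqslant\frac12$, so that $\psi(\lambda^\intercal U_i)\leqslant(\lambda^\intercal U_i)^2$. Since $t(1+|y|^2)\leqslant2c_1|y|$,

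$$l(\theta)/N\geqslant t|y|-Ct^2(1+|y|^2)\geqslant\tfrac12c_1\min\big(|y|^2,\ |y|/R_n,\ 1\big). \tag{10}$$

Put $d=h^j$ and $v=y/d$. By (7), $v$ ranges over a box whose endpoints converge in probability to those of $\mathcal B$. In particular, there is a feasible point with $v=O_p(1)$. At that point, Theorem 1, (3) and Step 1 give

$$l/N=O_p\big(\min(d^2,\ d/M_n)\big).$$

Comparison with (10) shows that $\widetilde v=(\widetilde\theta-\widehat\theta)/d$ is $O_p(1)$. Together with (7), this proves the first assertion.

*Step 3: the limiting criterion.* Write $\mathcal C_n$ and $\Omega_n$ for their values at $\theta=\widehat\theta+dv$. Rescaling in (3) gives

$$d^{-2}H(dv;\Omega_n,\mathcal C_n)=H(v;\Omega_n,d\,\mathcal C_n),\qquad
\frac{M_n}{d}H(dv;\Omega_n,\mathcal C_n)=H\Big(v;\frac{\Omega_n}{dM_n},\frac{\mathcal C_n}{M_n}\Big).$$

If $c<\infty$, then $j\geqslant1$, and (9) gives $\Omega_n\xrightarrow{p}\Omega$ uniformly in bounded $v$. The first expression then converges to $G_c(v)$. If $c=\infty$, the second converges to $G_\infty(v)$. The first form in (3) shows that both convergences are locally uniform in $v$.

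Take any subsequence along which $\widetilde v$ and the scaled hull converge jointly in law, and use a Skorokhod representation. The limit of $\widetilde v$ lies in $\mathcal B$. Every point of $\mathcal B$ is a limit of feasible points, so the limit of $\widetilde v$ minimizes $G_c$ over $\mathcal B$, and the minimum values converge. This proves (ii) and (iii). It also proves (i) once the minimizer is known to be unique.

*Step 4: uniqueness under (H).* For $c=0$ the criterion is strictly convex. For $c>0$, retain the finitely many points with $|\eta_i|>\tau$. These generate $\mathcal C$ when $\tau$ is small enough, and then

$$\|z\|_{\mathcal C}=\min\Big\{\sum_i t_i/|\eta_i|:\ t_i\geqslant0,\ \sum_it_i\operatorname{sgn}(\eta_i)a(T_i)=z\Big\}. \tag{11}$$

Substitute this into the second form of (3), or directly into $G_\infty$.

For fixed $\tau$, condition on the number, signs and locations of the retained points. The cost vector $(1/|\eta_i|)_i$ then has a density. The optimal value is a concave function of this vector, and every optimal $t$ is, up to a fixed factor, a supergradient. A finite concave function is differentiable almost everywhere, so $t$, and hence $z$, is almost surely unique.

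Finally, $v=z$ if $c=\infty$. Otherwise $v$ is the unique projection of $z$ on $\mathcal B$ in the metric $\Omega^{-1}$. Let $\tau$ run through $1,\frac12,\frac13,\dots$ to finish the proof. ■

### Proof of Corollary 1

Let $\Gamma=\max_is\eta_ia_j(T_i)$, and let $T$ be the location at which the maximum is attained. The pairs $(T_i,s\eta_ia_j(T_i))$ with positive second coordinate form a Poisson process with intensity $\frac12g(u)\,du\times\alpha t^{-\alpha-1}dt$. This product form gives the stated law of $(T,\Gamma)$.

Let $0<c<\infty$. The vector $\lambda=\xi\delta e_j/\Omega_{jj}$ belongs to $(c\mathcal C)^\circ$. By the first form in (3),

$$G_c(v)\geqslant(\xi-\tfrac12\xi^2)\,\delta^2/\Omega_{jj}\qquad\text{for all }v\in\mathcal B.$$

Now take

$$z=(1-\xi)\delta\,a(T)/a_j(T),\qquad v=z+\xi\delta\,\Omega e_j/\Omega_{jj}.$$

Then $v_j=\delta$ and $\|z\|_{c\mathcal C}\leqslant(1-\xi)|\delta|/(c\Gamma)$. The second form in (3) shows that $v$ attains the lower bound.

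For $c=0$, the minimizer is $\delta\Omega e_j/\Omega_{jj}$. For $c=\infty$, we have $\|v\|_{\mathcal C}\geqslant sv_j/\Gamma\geqslant|\delta|/\Gamma$ on $\mathcal B$, with equality at $\delta a(T)/a_j(T)$. ■

### Proof of Theorem 3

*Sufficiency in (i).* By (1), $|a_0|$ has its unique maximum at zero. Thus $\|v\|_{\mathcal C}\geqslant|v_0|/a_0(0)$ for the Elfving set, with equality only on multiples of $a(0)$. Theorem 2(ii) gives

$$\widetilde\theta-\theta^0\xrightarrow{p}\delta a(0)/a_0(0)=\delta\,(1,0,-\tfrac73)^\intercal.$$

*A decomposition.* For the remaining claims we may take $\delta>0$, changing the sign of $Y$ if necessary. In Lemma 2(iii), $z_i=a_{n0}(u_i)(Y_i-b)$ and $\overline z=-\delta+o_p(1)$. Let $*$ be the index of the largest $z_i$. Then $0<\lambda<1/z_*$, and

$$w_i-1=\lambda z_iw_i=\lambda z_i+\lambda^2z_i^2w_i. \tag{12}$$

Suppose that $z_*\xrightarrow{p}\infty$ and $N^{-1}\sum_{i\neq*}w_i(1+|\varepsilon_i|)^2=O_p(1)$. By (12), $\overline{wz}=0$ implies $(w_*-1)z_*/N=\delta+o_p(1)$. Hence (5) gives

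$$\widetilde\theta_1=(1+o_p(1))\left[\widehat\theta_1+(\delta+o_p(1))\frac{a_{n1}(u_*)}{a_{n0}(u_*)}+r_n\right], \tag{13}$$

where

$$r_n=\frac1N\sum_{i\neq*}(w_i-1)a_{n1}(u_i)Y_i=O_p(\lambda).$$

*Necessity in (i).* If the tail is not rapidly varying, there are $\rho>1$, $\epsilon>0$ and $t_k\to\infty$ such that

$$P(|\varepsilon|>\rho t_k)\geqslant\epsilon P(|\varepsilon|>t_k).$$

Choose sample sizes $n_k$ with $N_0P(|\varepsilon|>t_k)\to1$. Choose a nondegenerate closed interval $J\subset(0,1)$ on which $a_0\geqslant\rho^{-1/2}a_0(0)$.

Consider the event that exactly one observation in the window has $|\varepsilon_i|>t_k$, and that this observation has $\varepsilon_i>\rho t_k$ and $u_i\in J$. The probability of this event has lower limit at least $e^{-1}\epsilon|J|/4$. On it, that observation is $*$, and

$$z_i/z_*\leqslant\rho^{-1/2}+o_p(1)\qquad\text{for all }i\neq*.$$

The other weights are therefore bounded, and (13) applies on the event. It gives $\widetilde\theta_1\geqslant\delta\min_J(a_1/a_0)+o_p(1)$, and this minimum is positive. Replacing $J$ by $-J$ gives a negative upper bound on another event whose probability does not vanish. So $\widetilde\theta_1$ cannot converge in probability to a constant.

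*Part (ii).* Let $L=\sqrt{2\log(nh)}$, $z_i^0=a_0(u_i)(\sigma\varepsilon_i-\delta)$ and

$$\widetilde a(u)=a_0(u)/a_0(0)=(1-u^2)(1-\tfrac73u^2).$$

By (7), $\max_i|z_i-z_i^0|=O_p(hL)=o_p(1/L)$. With $\overline\Phi$ the standard normal tail, define $\ell$ by $N_0\overline\Phi(\ell+\delta/\sigma)=L$, so that $\ell/L\to1$. Consider the points

$$\Big(Lu_i,\ L\big\{z_i^0/(\sigma a_0(0))-\ell\big\}\Big).$$

Where $\widetilde a>0$, the expected number of points in $dt\times(y,\infty)$ is

$$(1+o(1))\frac{N_0}{2L}\,\overline\Phi\Big(\frac\delta\sigma+\frac{\ell+y/L}{\widetilde a(t/L)}\Big)dt\ \longrightarrow\ \tfrac12e^{-y-10t^2/3}dt.$$

The convergence is dominated, because $1/\widetilde a(u)\geqslant1+u^2$ there and $\overline\Phi(p+q)\leqslant\overline\Phi(p)e^{-pq}$ for $p,q\geqslant0$. Where $\widetilde a\leqslant0$, we have $|\widetilde a|\leqslant4/21$, and the expected number of points above $y$ tends to zero.

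The points therefore converge to a Poisson process on $\mathbb R\times(y,\infty)$ for every $y$. It follows that

$$Lu_*\xrightarrow{d}N(0,3/20).$$

It also follows that $z_*/L\xrightarrow{p}\sigma a_0(0)$, and that the gap between the two largest $z_i$, multiplied by $L$, has a positive limit in law. Consequently $\lambda=O_p(1/L)$ and $\max_{i\neq*}w_i=O_p(L^2)$.

Now $w_i\leqslant2$ unless $z_i>z_*/2$. With probability tending to one, the latter forces $|\varepsilon_i|>L/3$, and there are $O_p(N^{8/9})$ such observations. Thus

$$N^{-1}\sum_{i\neq*}w_i(1+|\varepsilon_i|)^3=O_p(1)+O_p(N^{-1/9}L^5)=O_p(1).$$

Hence (13) applies, and the second expression in (12) gives

$$r_n=\lambda\,N^{-1}\sum_{i\neq*}z_ia_{n1}(u_i)Y_i+O_p(\lambda^2)=o_p(1/L).$$

Here we used that the average converges to a multiple of $\langle a_0a_1\rangle=0$. Finally, $\widehat\theta_1=O_p(h)$ and $a_1(u)/a_0(u)=8u/(3-7u^2)$. So $L\widetilde\theta_1=\frac83\delta Lu_*+o_p(1)$, and the limiting variance is $\frac{64}9\cdot\frac3{20}\,\delta^2=\frac{16}{15}\delta^2$. ■

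### Proof of Theorem 4

In Lemma 2(iii), $z_i=a_{n1}(u_i)(Y_i-hbu_i)$. We have

$$\overline z=-h\delta+o_p(h),\qquad \overline{z^2}\xrightarrow{p}\Omega_{11}=g_2\langle a_1^2\rangle.$$

Since $N^{1/\alpha_1}$ is of order $1/h$, the moment condition gives $h\max_i|z_i|=o_p(1)$.

The function $\lambda\mapsto\overline{z/(1-\lambda z)}$ is increasing. At $\lambda=ht$, with $t$ fixed, it equals $h(t\Omega_{11}-\delta)+o_p(h)$. Its root is therefore $\lambda=h\delta/\Omega_{11}+o_p(h)$. Uniformly in $i$,

$$w_i=1+\lambda z_i+\lambda^2z_i^2(1+o_p(1)).$$

By (5), $\widetilde\beta_0\xrightarrow{p}m_0$. Moreover,

$$\overline{w\,a_{n2}Y}=\widehat\theta_2+\lambda\,\overline{z\,a_{n2}Y}+\lambda^2\{g_3\langle a_1^2a_2\rangle+o_p(1)\}. \tag{14}$$

It remains to expand the middle average to order $h$. Put $A=S^{-1}\int u\,rr^\intercal K$. The columns of $A$ are the coefficients of the $K$-weighted projections of $u$, $u^2$ and $u^3$ on $r$. These projections are $u$, $u^2$ and $(\mu_4/\mu_2)u$. Since

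$$a_1=\frac{2uK}{\mu_2},\qquad a_0=\frac{2K(\mu_4-\mu_2u^2)}{\mu_4-\mu_2^2},\qquad a_2=\frac{2K(u^2-\mu_2)}{\mu_4-\mu_2^2},$$

we obtain $(Aa)_1=a_0+(\mu_4/\mu_2)a_2=ua_1$ and $(Aa)_2=a_1$.

The expansion of the density of $u_i$ gives $a_n=(I-h\varphi A)a+o_p(h)$. Because $\alpha_1>4$, we have $E\varepsilon^4<\infty$, so the sampling errors of the averages below are $O_p(N^{-1/2})=o_p(h)$. Using $\langle a_1a_2\rangle=0$, we find

$$\overline{a_{n1}a_{n2}Y^2}=h\Big[(g_2'+\varphi g_2)\langle ua_1a_2\rangle-\varphi g_2\big(\langle ua_1a_2\rangle+\langle a_1^2\rangle\big)\Big]+o_p(h).$$

Also $\overline{u\,a_{n1}a_{n2}Y}\xrightarrow{p}m_0\langle ua_1a_2\rangle$. Hence

$$\overline{z\,a_{n2}Y}=h\big[(g_2'-bm_0)\langle ua_1a_2\rangle-\varphi g_2\langle a_1^2\rangle\big]+o_p(h).$$

Substitute this into (14), divide by $h^2$, and use (5) and (7). This gives the limit $m_2+B(\delta)$.

For the Epanechnikov kernel, (1) yields $\langle a_1^2\rangle=30/7$, $\langle ua_1a_2\rangle=5/2$ and $\langle a_1^2a_2\rangle=75/11$. These give the stated constants. ■

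### Proof of Corollary 2

(i) Let $\beta'$ be the estimator computed with the slope bounds alone. Its level is consistent, by Theorem 4 in the first case and by Theorem 2 in the second. It therefore satisfies the price bounds with probability tending to one. Two applications of Lemma 2(ii) show that $\widetilde\beta_2=(\beta_2')_+$ with probability tending to one.

The limits now follow from Theorem 4 and Corollary 1. In the second case, $a_2(T)/a_1(T)=7(5T^2-1)/(8T)$. This variable is symmetric and has no atom at zero, so $P(\widetilde\beta_2=0)\to\frac12$.

(ii) Here $j=0$, $\delta>0$ and $c=\infty$. Under (L), delete the convexity bound. The box $\mathcal B$ then requires $v_1=0$ and restricts $v_0$ to an interval with left endpoint $\delta$. Since $a_1(0)=0$, the unique minimizer is again $\delta a(0)/a_0(0)$. Thus $h^2\widetilde\beta^{(2)}_2\xrightarrow{p}-\frac73\delta<0$, and Lemma 2(ii) gives $P(\widetilde\beta_2=0)\to1$.

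Under (H), delete the slope bounds instead. Then $h\widetilde\beta_1^{(1)}\xrightarrow{d}v_1^*$, where $v^*$ minimizes $\|v\|_{\mathcal C}$ subject to $v_0=\delta$ and $v_2\geqslant0$. The reflection $u\mapsto-u$ preserves the law of the Poisson process and changes only the sign of $a_1$. Hence $v_1^*$ is symmetric.

We claim that $v_1^*\neq0$ almost surely. By Step 4 of the proof of Theorem 2, the linear program in the variables $t_i$ of (11) has a unique solution, which must be a vertex. So either one $t_i$ is positive, or two are positive and $v_2^*=0$.

In the first case, $v_1^*=0$ requires $T_i=0$, which has probability zero. In the second case, it requires $e_0$ to lie in the span of $a(T_i)$ and $a(T_k)$. Equivalently, $Se_0=(1,0,\mu_2)^\intercal$ must lie in the span of $r(T_i)$ and $r(T_k)$. This means that $T_iT_k=-\mu_2$, which also has probability zero.

Thus $\widetilde\beta_1^{(1)}$ lies above $0$ with limiting probability $\frac12$, and below $-D$ with limiting probability $\frac12$. Lemma 2(ii) completes the proof. ■
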